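\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,adjustbox}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\tO}{\tilde{\mathcal O}}
\newcommand{\bg}{\bar\gamma}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Minimax-Optimal One-Pass Linear Contextual Bandits under Adversarial Corruption, Outliers and Heavy-Tailed Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the minimax regret of linear contextual bandits whose rewards are both heavy-tailed and adversarially corrupted. The noise of round $t$ has $(1+\epsilon)$-th moment at most $\nu_t^{1+\epsilon}$. An adversary who sees each reward may spend a total corruption $C$ and may also overwrite $N$ rewards by arbitrary values. We give an algorithm with $\mathcal O(d^2)$ update time and regret
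\[
\tO\Bigl(\sqrt d\,(d+N)^{\frac{\epsilon}{1+\epsilon}}\bigl(\textstyle\sum_t\nu_t^{1+\epsilon}\bigr)^{\frac1{1+\epsilon}}+dC+d(N+1)\Bigr).
\]
For $N=0$ and $\epsilon<1$ this improves every term in the bound of Tani and Futami. In particular, the corruption term drops from $dT^{\frac{1-\epsilon}{2(1+\epsilon)}}C$ to $dC$. A refined form of the bound is matched by a lower bound for every sequence $(\nu_t)$ and all $d,T,C,N$. The main device is a clipping threshold governed by a log-determinant barrier. We also find the minimax regret when the moments are hidden, may depend on the action, and are known only through their total.
\end{abstract}

\section{Introduction}
A linear contextual bandit learner picks a vector $X_t$ from a changing decision set and receives a noisy value of $\langle X_t,\theta^*\rangle$. The classical analysis \citep{abbasi} needs light tails and honest feedback. \citet{tani} removed both requirements with an algorithm, CR-Hvt-UCB, that processes each observation once. Their main theorem gives regret
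\begin{equation}\label{eq:old}
\tO\Bigl(dT^{\frac{1-\epsilon}{2(1+\epsilon)}}\sqrt{\textstyle\sum_t\nu_t^2}+dT^{\frac{1-\epsilon}{2(1+\epsilon)}}\max\{1,C\}\Bigr).
\end{equation}

This leaves three questions. \textbf{First, do heavy tails make corruption more expensive?} In \eqref{eq:old}, the price of a unit of corruption grows polynomially with $T$. \textbf{Second, how should the regret depend on the noise levels?} The bound is polynomial in $T$ even if only one round is noisy. \textbf{Third, what does an outlier of unlimited size cost?} Heavy-tailed rewards have no bounded range, so one overwritten reward can make $C$ arbitrarily large.

We answer all three. Write $p=1+\epsilon$, $q=(1+\epsilon)/\epsilon$ and $\|\nu\|_p=(\sum_t\nu_t^p)^{1/p}$.
\begin{itemize}
\item We propose barrier-clipped UCB (BC-UCB, Algorithm~\ref{alg:main}). In the model of \citet{tani}, and with the same information, its regret is $\tO(d^{1/2+1/q}\|\nu\|_p+dC+d)$. With $N$ additional outliers, $d^{1/q}$ becomes $(d+N)^{1/q}$ and a term $dN$ is added (Theorem~\ref{thm:upper}). The update takes $\mathcal O(d^2)$ time and needs no projection.
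\item We prove that BC-UCB is optimal up to logarithmic factors for each prescribed sequence $(\nu_t)$ and each pair $(C,N)$, with no condition relating $T$ to $d$ (Theorem~\ref{thm:lower}).
\item If the $\nu_t$ are never revealed and only $\Lambda\ge\|\nu\|_p$ is known, a simpler variant has regret $\tO(d(N+1)^{1/q}\Lambda+dC+d(N+1))$. This is optimal when $\nu_t$ may depend on the action (Theorem~\ref{thm:hidden}).
\end{itemize}
Section~\ref{sec:related} compares these results with earlier ones, and Section~\ref{sec:setting} fixes the model. Section~\ref{sec:method} contains the algorithm and the theorems. Section~\ref{sec:sketch} explains the main argument. Complete proofs are in the appendices.

\section{Related Work}\label{sec:related}
Table~\ref{tab} lists the closest results. Appendix~\ref{app:related} records where the techniques come from.

\begin{table}[ht]
\centering
\begin{adjustbox}{width=\textwidth}
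\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c|c|c}
\hline
Paper & Corruption & Noise & Decision sets & Regret, up to logarithms\\\hline
\citet{he} & $C$ & sub-Gaussian & changing & $d\sqrt T+dC$\\
\citet{yu} & $C$ & $p=2$ & changing & $d\|\nu\|_2+dC+d$\\
\citet{huang,wang} & none & $p\in(1,2]$ & changing & $dT^{1/p-1/2}(\|\nu\|_2+1)$\\
\citet{tajdini} & none & $p\in(1,2]$, $\nu_t=1$ & fixed & $d^{1/2+1/q}T^{1/p}$\\
\citet{tani} & $C$ & $p\in(1,2]$ & changing & $dT^{1/p-1/2}(\|\nu\|_2+C+1)$\\\hline
Theorem~\ref{thm:upper} & $C$ and $N$ & $p\in(1,2]$ & changing & $\sqrt d(d+N)^{1/q}\|\nu\|_p+dC+d(N+1)$\\\hline
\end{tabular}
\end{adjustbox}
\caption{Upper bounds for actions and parameters of norm at most one. $C$ is a total corruption and $N$ is a number of arbitrary outliers.}\label{tab}
\end{table}

\citet{huang} obtained moment-dependent regret by Huber regression. \citet{wang} made the estimator one-pass, and \citet{tani} added corruption weights of the kind introduced by \citet{he}. For $\nu_t=1$ and $C=0$, all three heavy-tailed bounds are $\tO(dT^{1/p})$. The later one-pass methods of \citet{zhenga,zhengb} cover nonlinear links and do not improve this rate.

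\citet{tajdini} first obtained the dimension exponent $1/2+1/q$. They use experimental design on a fixed decision set, with a common moment bound and no corruption. They also prove a lower bound $\Omega(d^{2/q}T^{1/p})$ and conjecture that it is tight in their model, where the noise terms are independent. Our lower bound lets the noise law depend on the past, as the model of \citet{tani} permits, so it does not decide that conjecture.

\citet{chen} treat outliers of unlimited size in contextual bandits by spectral reweighting of stored data. Their corrupted rounds are drawn at random. Ours are selected by an adversary who has seen the action and the reward, and our algorithm stores no observations.

\section{Problem Setting and Challenges}\label{sec:setting}
\subsection{Problem Setting}
\textbf{Notation.} We write $[T]=\{1,\dots,T\}$, $\|x\|_A=\sqrt{x^\top Ax}$ and $x_+=\max\{x,0\}$. The exponents $p\in(1,2]$ and $q\ge2$ satisfy $1/p+1/q=1$. The symbol $\tO$ hides absolute constants and powers of $\log T$.

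In round $t$ the learner sees a nonempty compact set $\mathcal X_t\subset\mathbb R^d$, which may depend on the past. It plays $X_t\in\mathcal X_t$ and observes
\[
r_t=\langle X_t,\theta^*\rangle+\eta_t+c_t .
\]
We assume $\|x\|_2\le L$ on $\mathcal X_t$ and $\|\theta^*\|_2\le S$, and we put $B=LS$. The regret is $\Reg(T)=\sum_t\max_{x\in\mathcal X_t}\langle x-X_t,\theta^*\rangle$. Let $(\mathcal F_t)$ be a filtration such that $X_{1:t},\nu_{1:t},\eta_{1:t-1},c_{1:t-1}$ are $\mathcal F_t$-measurable. We write $\E_t$ and $\Prob_t$ for conditioning on $\mathcal F_t$.

\begin{assumption}\label{ass:noise}
$\E_t\eta_t=0$ and $\E_t|\eta_t|^p\le\nu_t^p$, where $\nu_t\ge0$.
\end{assumption}
\begin{assumption}\label{ass:corr}
Almost surely there is a set $\mathcal N\subseteq[T]$ with $|\mathcal N|\le N$ and $\sum_{t\notin\mathcal N}|c_t|\le C$.
\end{assumption}
The adversary chooses $c_t$ after seeing $X_t$ and $\eta_t$. The learner knows $T,\epsilon,L,S,C$ and the integer $N\ge0$. Except in Theorem~\ref{thm:hidden}, it observes $\nu_t$ together with $r_t$. Taking $N=0$ and deterministic $\nu_t$ gives the setting of \eqref{eq:old}.

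\subsection{Limitations of Existing Work}
CR-Hvt-UCB absorbs heavy tails into a confidence radius of order $\sqrt d\,t^{1/p-1/2}$. That radius multiplies all confidence widths, including those enlarged by corruption. Its sample weights are tuned to $\nu_t^{-2}$, which leads to $\|\nu\|_2$ even when variances do not exist.

Outliers raise a separate difficulty. Genuine large rewards must be allowed a large influence, or the estimate is biased. An adversary can exploit that allowance by placing all outliers in one direction. The thresholds of earlier Huber methods depend on the design but keep no record of where large residuals have occurred. Our threshold keeps such a record.

\section{Method}\label{sec:method}
\subsection{Our algorithm}
Fix $\delta\in(0,1)$ and set
\begin{gather*}
\alpha=10^{-6},\qquad \ell=1+\log(1/\delta),\qquad \kappa=2d\log(1+T),\qquad K=N+\ell\kappa,\qquad M=K/\kappa,\\
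\bar a=\frac{\alpha}{C+4B(N+\ell)},\qquad \bg=\frac{\alpha}{N+\ell},\qquad h=\frac{\alpha}{N+\ell\sqrt\kappa},\qquad b=\frac{\alpha\sqrt\kappa}{K}.
\end{gather*}
We scale the design matrix $V_t$ so that the confidence radius is always one. Let $u_t=\|X_t\|_{V_{t-1}^{-1}}$ and $v_t=X_t/u_t$. The weight of round $t$ is
\begin{equation}\label{eq:gamma}
\gamma_t=\min\Bigl\{\bar a u_t,\ \frac1M\Bigl(\frac{\alpha u_t}{\sqrt\kappa\,\nu_t}\Bigr)^{q}\Bigr\},\qquad a_t=\frac{\gamma_t}{u_t},
\end{equation}
where the second entry is infinite if $\nu_t=0$. A second matrix $A_t$ sets the threshold at which the scaled residual is clipped:
\begin{equation}\label{eq:clip}
\begin{gathered}
\rho_t=\|v_t\|_{A_{t-1}^{-1}}^2,\qquad \tau_t=4h+\frac b{\sqrt{\rho_t}},\qquad y_t=a_t\bigl(r_t-\langle X_t,\hat\theta_t\rangle\bigr),\\
g_t=\operatorname{sign}(y_t)\min\{|y_t|,\tau_t\},\qquad \iota_t=\ind\{|y_t|\le\tau_t\},\qquad f_t=(|g_t|-4h)_+ .
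\end{gathered}
\end{equation}

\begin{algorithm}[ht]
\caption{BC-UCB}\label{alg:main}
\begin{algorithmic}[1]
\State Set $\hat\theta_1=0$ and $V_0=A_0=I_d/(16S^2)$.
\For{$t=1,\dots,T$}
\State Play $X_t\in\argmax_{x\in\mathcal X_t}\{\langle x,\hat\theta_t\rangle+\|x\|_{V_{t-1}^{-1}}\}$ and observe $r_t,\nu_t$.
\State If $X_t=0$, set $\gamma_t=0$, keep the state and skip the rest of the round.
\State Compute \eqref{eq:gamma} and \eqref{eq:clip}.
\State $V_t=V_{t-1}+\iota_t\gamma_tv_tv_t^\top$
\State $A_t=A_{t-1}+(\iota_t\gamma_t-8Kf_t^2)\,v_tv_t^\top$
\State $\hat\theta_{t+1}=\hat\theta_t+g_tV_t^{-1}v_t$
\EndFor
\end{algorithmic}
\end{algorithm}

The matrix $A_t$ is a directional budget. Unclipped observations add to it and large residuals spend it. When it runs low in some direction, $\rho_t$ grows and the threshold there falls towards $4h$.

The update of $\hat\theta_t$ is an online Newton step on a Huber loss. The factor $\iota_t$ means that it uses the true Hessian, so a clipped observation moves the estimate without shrinking the confidence set. Both inverses can be maintained by the Sherman--Morrison formula. Apart from the usual UCB maximization, a round therefore takes $\mathcal O(d^2)$ time and memory.

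\begin{lemma}\label{lem:conf}
Under Assumptions~\ref{ass:noise} and~\ref{ass:corr}, with probability at least $1-\delta$,
\[
\|\hat\theta_{t+1}-\theta^*\|_{V_t}\le1\quad(0\le t\le T)\qquad\text{and}\qquad\sum_{t=1}^T\gamma_t\le\frac{\kappa}{2\alpha}.
\]
\end{lemma}

\subsection{Regret guarantee}
\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{ass:noise} and~\ref{ass:corr}, with probability at least $1-\delta$, BC-UCB satisfies, for all $\mathcal A\subseteq[T]$,
\[
\Reg(T)\le2B|\mathcal A|+\alpha^{-2}\Bigl[\sqrt\kappa\,K^{1/q}\Bigl(\sum_{t\notin\mathcal A}\nu_t^p\Bigr)^{1/p}+\kappa C+4\kappa B(N+\ell)\Bigr].
\]
In particular, for $\delta=1/(2T)$,
\[
\Reg(T)=\tO\bigl(\sqrt d\,(d+N)^{1/q}\|\nu\|_p+dC+dB(N+1)\bigr).
\]
\end{theorem}
The proof is in Appendix~\ref{app:upper}. The set $\mathcal A$ lets the analysis write off very noisy rounds, and the algorithm does not need to know it.

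\begin{remark}
Let $N=0$ and $B=1$. H\"older's inequality gives $\|\nu\|_p\le T^{1/p-1/2}\|\nu\|_2$, where $1/p-1/2=\frac{1-\epsilon}{2(1+\epsilon)}$. So our noise term is smaller than that of \eqref{eq:old} by a factor of at least $d^{1/p-1/2}$. If $n$ rounds have a common noise level and the others are noiseless, the factor is $(dT/n)^{1/p-1/2}$. The other terms are smaller by $T^{1/p-1/2}$. For $\epsilon=1$ the two bounds have the same order.
\end{remark}

\begin{remark}
The assumptions only require upper bounds, so unknown $C$, $N$ or $\nu_t$ can be replaced by overestimates. For example, let $\nu_t=B=1$ and $T\ge d^2$. One tuning then keeps the uncorrupted rate $\tO(d^{1/2+1/q}T^{1/p})$ against $d$ arbitrary outliers together with corruption $d^{1/q-1/2}T^{1/p}$.
\end{remark}

To state optimality, define
\begin{align*}
\mathcal G&=\min_{\mathcal A\subseteq[T]}\Bigl\{B|\mathcal A|+\sqrt d\,(d+N)^{1/q}\Bigl(\sum_{t\notin\mathcal A}\nu_t^p\Bigr)^{1/p}\Bigr\},\\
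\mathcal R&=\min\bigl\{BT,\ \mathcal G+dC+dB(N+1)\bigr\}.
\end{align*}
Since $\Reg(T)\le2BT$, Theorem~\ref{thm:upper} gives $\E\Reg(T)=\tO(\mathcal R)$ for deterministic $(\nu_t)$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Fix any $d,T,\epsilon,L,S,C,N$ and any numbers $\nu_1,\dots,\nu_T\ge0$. For every learner, possibly randomized and given all these values in advance, some instance satisfying Assumptions~\ref{ass:noise} and~\ref{ass:corr} has
\[
\E\Reg(T)\ge c\,\mathcal R/(1+\log T)^{3/2}.
\]
The decision sets of this instance are fixed before the first round.
\end{theorem}
The proof is in Appendix~\ref{app:lower}.

We next suppose that the $\nu_t$ are not observed, and that the learner only knows a number $\Lambda$ with $\|\nu\|_p\le\Lambda$ almost surely. We drop $A_t$ from Algorithm~\ref{alg:main} and use
\begin{equation}\label{eq:variant}
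\bar a=\frac{\alpha}{\Lambda(N+\ell)^{1/q}+C+4B(N+\ell)},\qquad\gamma_t=\bar au_t,\qquad\tau_t=3\bg,\qquad\iota_t=1 .
\end{equation}

\begin{theorem}\label{thm:hidden}
Under Assumptions~\ref{ass:noise} and~\ref{ass:corr}, with probability at least $1-\delta$, the variant \eqref{eq:variant} satisfies
\[
\Reg(T)\le4\alpha^{-1}\kappa\bigl[\Lambda(N+\ell)^{1/q}+C+4B(N+\ell)\bigr].
\]
If the unobserved $\nu_t$ may depend on $X_{1:t}$, then every learner has an instance with
\[
\E\Reg(T)\ge c\min\{BT,\ d(N+1)^{1/q}\Lambda+dC+dB(N+1)\},
\]
where $c>0$ is an absolute constant.
\end{theorem}
The proof is in Appendix~\ref{app:hidden}. For $N=0$, hiding action-dependent moments thus multiplies the noise term by $d^{1/p-1/2}$. Even so, if $\Lambda$ is of order $\|\nu\|_p$, the bound is never of larger order than \eqref{eq:old}, which uses every $\nu_t$.

\section{Proof Sketch}\label{sec:sketch}
Theorem~\ref{thm:upper} follows from Lemma~\ref{lem:conf} by optimism and H\"older's inequality, because \eqref{eq:gamma} bounds $u_t$ by a multiple of $\gamma_t$ plus a multiple of $\nu_t\gamma_t^{1/q}$. To prove the lemma, we write
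\[
V_t(\theta^*-\hat\theta_{t+1})=\underbrace{Z_t}_{\text{regular term}}-\underbrace{O_t}_{\text{outlier term}} .
\]

\paragraph{Outlier term analysis.} For large $N$, the vector $O_t$ collects the excesses $\pm f_sv_s$ of the at most $2K$ heavily corrupted rounds. The triangle inequality would bound $\|O_t\|_{V_t^{-1}}$ by $2Kb$, which grows like $\sqrt\kappa$. But $A_t\succ0$ means $8K\sum_sf_s^2v_sv_s^\top\preceq V_t$, and Cauchy--Schwarz then gives the bound $1/2$.

\paragraph{Regular term analysis.} The adversary can try to deplete $A_t$, lowering the threshold and biasing honest rounds. The cost of this bias in round $t$ is at most of order $\gamma_t\rho_t/\kappa$. An honest round also raises $\log\det A_t$ by about $\gamma_t\rho_t$, so the most biased directions recover fastest. We balance the two effects in the potential
\begin{equation}\label{eq:pot}
\Phi_t=\|Z_t\|_{V_t^{-1}}^2,\qquad\Psi_t=\Phi_t-\frac\alpha\kappa\log\frac{\det A_t}{\det A_0}.
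\end{equation}
Apart from a small charge for corruption, $\Psi_t$ has drift at most $-\alpha\gamma_t/(4\kappa)$. One scalar martingale inequality then gives both claims of Lemma~\ref{lem:conf}.

\section{Conclusion}
Heavy tails do not change the price $dC$ of corruption measured by total size. They do affect the price of outliers, through the factor $(d+N)^{1/q}$. One algorithm with $\mathcal O(d^2)$ updates attains both prices and the optimal dependence on every sequence of noise levels, up to logarithms.

The constants were chosen for short proofs and are far too conservative for practice, and we report no experiments. The optimal logarithmic factors remain undetermined. Our lower bound in Theorem~\ref{thm:hidden} also does not cover moments that are hidden but fixed in advance.

\appendix
\section{Additional Related Work}\label{app:related}
\paragraph{Adversarial corruption.} The first entry of \eqref{eq:gamma} is the inverse-width weighting of \citet{he}. The $\Omega(dC)$ lower bound is due to \citet{bogunovic}, and Lemma~\ref{lem:hide} follows their idea of hiding the good arm. That a second-moment bound limits the influence of every small subset is a basic principle of robust estimation \citep{dkk,scv}. Maintaining a spectral inequality by a barrier under rank-one updates comes from \citet{bss}, with an online version by \citet{cmp}. Here the barrier sets a clipping level, and its growth pays for the resulting bias.

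\paragraph{Heavy-tailed noise.} We treat clipping bias like misspecification, whose $\sqrt d$ amplification was studied by \citet{lsw}. Rare-spike distributions are the standard hard instances \citep{bubeck,shao,tajdini}. \citet{hegu} prove lower bounds for prescribed variance sequences by grouping rounds with similar variance.

\paragraph{Computational efficiency.} The update descends from the online Newton step \citep{hazan} and the one-pass Huber estimator of \citet{wang}. \citet{kim} give a corruption-robust mirror descent method for heteroskedastic generalized linear bandits.

\section{Analysis for the Confidence Interval}
Rounds with $X_t=0$ change nothing and are omitted from all sums. Define
\[
\Delta_t=\langle v_t,\theta^*-\hat\theta_t\rangle,\quad w_t=a_t\eta_t,\quad\chi_t=a_tc_t,\quad s_t=a_t\nu_t,\quad\zeta_t=\min\{\gamma_t\rho_t,1/M\}.
\]
Then $y_t=\gamma_t\Delta_t+w_t+\chi_t$. Also $\E_tw_t=0$ and $\E_t|w_t|^p\le s_t^p$.

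\paragraph{Parameter relations.} We have $\kappa\ge1$, $M\ge\ell\ge1$ and $u_t\le4B$. The definitions therefore give
\begin{equation}\label{eq:par}
\frac\alpha K\le h\le b\le\frac\alpha\ell,\qquad \max\{h,\gamma_t\}\le\bg\le\frac\alpha\ell,\qquad M\bg\le\alpha,\qquad Mb^2=\frac{\alpha^2}K,\qquad\frac{h^2}{\bg}\ge\frac\alpha K .
\end{equation}
The last one is the Cauchy--Schwarz inequality $(N+\ell\sqrt\kappa)^2\le(N+\ell)(N+\ell\kappa)$.

By \eqref{eq:gamma}, $\nu_t/u_t\le\alpha\kappa^{-1/2}(M\gamma_t)^{-1/q}$. Multiplying by $\gamma_t$ gives $s_t\le b(M\gamma_t)^{1/p}$. Since $M\gamma_t\le1$ and $p\le2$,
\begin{equation}\label{eq:s}
s_t^p\le b^pM\gamma_t,\qquad s_t^2\le\alpha^2\gamma_t/K\le\alpha h^2 .
\end{equation}
We distinguish two regimes.
\begin{itemize}
\item Regime I is $N<\ell\sqrt\kappa$. Here $b\le2h$.
\item Regime II is $N\ge\ell\sqrt\kappa$. Here $\bg\le2h$.
\end{itemize}

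\paragraph{Marked rounds.} Call round $t$ \emph{marked} if $|\chi_t|>h$. We have $a_t\le\bar a$ and $\bar aC\le\alpha$. By Assumption~\ref{ass:corr}, at most $N+\alpha/h\le2K$ rounds are marked, and
\begin{equation}\label{eq:chi}
\sum_{t=1}^T\min\{|\chi_t|,\bg\}\le N\bg+\bar aC\le2\alpha .
\end{equation}

\paragraph{Error decomposition.} In Regime II, let $o_t=\operatorname{sign}(g_t)f_t$ on marked rounds. In all other cases let $o_t=0$. Put
\[
\xi_t=g_t-o_t-\iota_t\gamma_t\Delta_t,\qquad Z_t=V_0\theta^*-\sum_{j\le t}\xi_jv_j,\qquad O_t=\sum_{j\le t}o_jv_j,\qquad z_t=v_t^\top V_{t-1}^{-1}Z_{t-1}.
\]
The update gives $V_t(\theta^*-\hat\theta_{t+1})=V_{t-1}(\theta^*-\hat\theta_t)+(\iota_t\gamma_t\Delta_t-g_t)v_t$. Hence $V_t(\theta^*-\hat\theta_{t+1})=Z_t-O_t$. In Regime I this implies $z_t=\Delta_t$.

Define $\Phi_t,\Psi_t$ by \eqref{eq:pot}, so that $\Psi_0=\Phi_0\le1/16$. Since $\|v_t\|_{V_{t-1}^{-1}}=1$, the Sherman--Morrison formula yields
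\begin{equation}\label{eq:D}
D_t:=\Phi_t-\Phi_{t-1}=\xi_t^2-2\xi_tz_t-\frac{\iota_t\gamma_t(z_t-\xi_t)^2}{1+\iota_t\gamma_t}=\frac{\xi_t^2-2\xi_tz_t-\iota_t\gamma_tz_t^2}{1+\iota_t\gamma_t}.
\end{equation}

\subsection{Key Lemmas}
\begin{lemma}[Barrier lemma]\label{lem:barrier}
The following hold for all $t\in[T]$.
\begin{enumerate}
\item[(a)] $0\prec A_t\preceq V_t$. Consequently $\rho_t\ge1$ and $\zeta_t\ge\gamma_t$.
\item[(b)] $\log\det A_t-\log\det A_{t-1}\ge\iota_t\zeta_t/2-16K\rho_tf_t^2$.
\item[(c)] $\log(\det A_t/\det A_0)\le\log(\det V_t/\det V_0)\le\kappa$.
\item[(d)] $\|\hat\theta_{t+1}-\theta^*\|_{V_t}\le\sqrt{\Phi_t}+1/2$. This also holds for $t=0$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Drift lemma]\label{lem:drift}
On the event $\{\Phi_{t-1}\le1/4\}\in\mathcal F_t$ there is a variable $Y_t\le1/(20\ell)$, determined by $\mathcal F_t$ and $\eta_t$, such that
\[
\Psi_t-\Psi_{t-1}\le Y_t+72\min\{|\chi_t|,\bg\},\qquad\E_t[Y_t+20\ell Y_t^2]\le-\frac{\alpha\gamma_t}{4\kappa}.
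\]
\end{lemma}
The variable $Y_t$ does not involve $c_t$. This is why the adversary may look at $\eta_t$.

\subsection{Proof of Lemma~\ref{lem:barrier}}
\begin{proof}
Assume $A_{t-1}\succ0$, and put $x=\iota_t\gamma_t\rho_t$ and $x'=8K\rho_tf_t^2$. By \eqref{eq:clip}, $\rho_tf_t^2\le b^2$, so $x'\le8\alpha^2/M\le1/2$. The matrix $A_{t-1}^{-1/2}A_tA_{t-1}^{-1/2}$ has one eigenvalue $1+x-x'\ge(1+x)(1-x')>0$, and its other eigenvalues equal one. Thus $A_t\succ0$. The identity
\begin{equation}\label{eq:VA}
V_t-A_t=8K\sum_{j\le t}f_j^2v_jv_j^\top
\end{equation}
and $M\gamma_t\le1$ complete (a). Part (b) follows from $\log(1+x)\ge\min\{x,1\}/2$ and $\log(1-x')\ge-2x'$.

For (c), let $\lambda_t$ be the largest eigenvalue of $V_t$. Since $u_t\ge\|X_t\|_2/\sqrt{\lambda_{t-1}}$,
\[
\lambda_t\le\lambda_{t-1}+a_t\|X_t\|_2^2/u_t\le\lambda_{t-1}+\bar aL\sqrt{\lambda_{t-1}} .
\]
As $\bar aL\le1/(4S)=\sqrt{\lambda_0}$, we get $\sqrt{\lambda_t}\le\sqrt{\lambda_{t-1}}+\sqrt{\lambda_0}$. Hence $\lambda_t\le(1+T)^2\lambda_0$, which proves (c).

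For (d), at most $2K$ of the $o_j$ are nonzero, and $|o_j|\le f_j$. By \eqref{eq:VA} and $A_t\succ0$, every $x\in\mathbb R^d$ satisfies
\[
\langle x,O_t\rangle^2\le2K\sum_{j\le t}f_j^2\langle x,v_j\rangle^2\le\tfrac14\|x\|_{V_t}^2 .
\]
So $\|O_t\|_{V_t^{-1}}\le1/2$, and the triangle inequality gives (d).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:drift}}
\begin{proof}
We drop the index $t$. From $\Phi_{t-1}\le1/4$ and Lemma~\ref{lem:barrier}(d) we have $|z|\le1/2$ and $|\Delta|\le1$. Lemma~\ref{lem:barrier}(b) and \eqref{eq:par} give
\begin{equation}\label{eq:inc}
\Psi_t-\Psi_{t-1}\le D-\iota\frac{\alpha\zeta}{2\kappa}+16\alpha M\rho f^2,\qquad16\alpha M\rho f^2\le\frac{16\alpha^3}K .
\end{equation}
We split according to the $\mathcal F_t$-measurable quantity $\gamma|\Delta|$.

\paragraph{Case 1: $\gamma|\Delta|\le2h$.} Put $\tau'=h+b/\sqrt\rho=\tau-3h$, so that $h\le\tau'\le2b$. Let
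\[
G=\{|w|\le\tau'\},\qquad\tilde w=w\ind_G,\qquad W=\min\{|w|,\tau'\},\qquad H=\gamma z^2+\alpha\zeta/\kappa .
\]
We have $\gamma z^2\le2h$, because $z=\Delta$ in Regime I and $\gamma\le2h$ in Regime II. Also $\alpha\zeta/\kappa\le\alpha/K\le h$. Thus $H\le3h$. Define $Y=U+Q-P$, where
\begin{gather*}
U=-\frac{2\tilde wz}{1+\gamma},\qquad P=\frac H2\ind_G,\\
Q=36W^2+12\tau'|z|\ind_{G^c}+\frac K\alpha\tilde w^2z^2+16\alpha M\min\{\rho W^2,b^2\}.
\end{gather*}

\emph{Pathwise bound on unmarked rounds.} Here $o=0$ and $|y|\le3h+|w|$. So $f\le\min\{|w|,b/\sqrt\rho\}$, and the last term of $Q$ dominates $16\alpha M\rho f^2$.

On $G$ we have $\iota=1$ and $\xi=w+\chi$. Then \eqref{eq:D} gives $D\le U+2W^2+3|\chi|-\gamma z^2/2$. On $G^c$ we have $U=P=0$, $W=\tau'$ and $|\xi|\le\tau+2h\le6\tau'$. Then $D\le36W^2+12\tau'|z|$. In both cases \eqref{eq:inc} gives $\Psi_t-\Psi_{t-1}\le Y+3|\chi|$. This suffices, since $|\chi|\le h\le\bg$.

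\emph{Pathwise bound on marked rounds.} We have $|g-o|\le\tau\le6h$ in Regime I and $|g-o|\le4h$ in Regime II. So $|\xi|\le8h$, and \eqref{eq:D} and \eqref{eq:inc} give $\Psi_t-\Psi_{t-1}\le18h$. On the other hand,
\[
Y\ge-2|\tilde wz|+\frac K\alpha\tilde w^2z^2-\frac H2\ge-\frac\alpha K-\frac{3h}2\ge-3h .
\]
Hence $\Psi_t-\Psi_{t-1}\le Y+21h\le Y+21\min\{|\chi|,\bg\}$.

\emph{Bias and variance.} Let $\beta=\E_t[|w|\ind_{G^c}]$. Since $\E_tw=0$, both $|\E_t\tilde w|$ and $\tau'\Prob_t(G^c)$ are at most $\beta$. From $\beta\le s$ and \eqref{eq:s} we get $\Prob_t(G^c)\le\sqrt\alpha$ and $\beta^2\le\alpha^2\gamma/(\kappa M)$. Using $\tau'\ge b/\sqrt\rho$ and $\rho\ge1$, we also get
\[
\beta\le s^p(\tau')^{1-p}\le bM\gamma\rho^{(p-1)/2}\le\alpha\gamma\sqrt{\rho/\kappa}.
\]
Together these give $\beta^2\le\alpha^2\gamma\zeta/\kappa$. By the AM--GM inequality,
\[
\beta|z|\le\sqrt\alpha\sqrt{\gamma z^2\cdot\alpha\zeta/\kappa}\le\sqrt\alpha\,H/2 .
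\]
Next, \eqref{eq:s}, $K\ge\ell\kappa$ and $\gamma\le\zeta$ give
\[
\E_t\tilde w^2\le\E_tW^2\le s^p(2b)^{2-p}\le2b^2M\gamma=2\alpha^2\gamma/K\le2\alpha H/\ell .
\]
In particular $M\E_t\min\{\rho W^2,b^2\}\le2M^2b^2\zeta=2\alpha^2\zeta/\kappa\le2\alpha H$.

\emph{Moments of $Y$.} The preceding bounds yield
\begin{gather*}
\E_tU\le\sqrt\alpha H,\qquad\E_tU^2\le8\alpha H/\ell,\qquad(1-\sqrt\alpha)H/2\le\E_tP\le H/2,\\
\E_tQ\le(72\alpha+6\sqrt\alpha+2\alpha+32\alpha^2)H\le7\sqrt\alpha H .
\end{gather*}
By \eqref{eq:par} we have $|U|\le4\alpha/\ell$, $P\le2\alpha/\ell$ and
\[
Q\le144b^2+24b+4Kb^2/\alpha+16\alpha Mb^2\le29\alpha/\ell .
\]
Thus $Y\le33\alpha/\ell\le1/(20\ell)$, and $\E_tY^2\le3(8+203\sqrt\alpha+1)\alpha H/\ell\le28\alpha H/\ell$. Therefore
\[
\E_t[Y+20\ell Y^2]\le\bigl(9\sqrt\alpha+560\alpha-\tfrac12\bigr)H\le-\frac H4\le-\frac{\alpha\gamma}{4\kappa}.
\]

\paragraph{Case 2: $m:=\gamma|\Delta|>2h$.} This can happen only in Regime I. So $o=0$, $z=\Delta$ and $4h\le\tau\le6h$. By symmetry assume $\Delta>0$. From \eqref{eq:par},
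\begin{equation}\label{eq:hD}
h\Delta\ge2h^2/\bg\ge2\alpha/K .
\end{equation}
Substituting $\xi=g-\iota m$ in \eqref{eq:D} gives $D=\Delta(\iota m-2g)+g^2/(1+\iota\gamma)$. With \eqref{eq:inc} and \eqref{eq:hD},
\[
\Psi_t-\Psi_{t-1}\le\Delta(\iota m-2g)+g^2+h\Delta/4 .
\]

Suppose first that $|w+\chi|\le m/4$, so that $3m/4\le y\le5m/4$. Then $g\ge3h/2$, $\iota m\le4g/3$ and $g\le5\gamma\Delta/4\le\Delta/6$. The increment is at most $-g\Delta/2+h\Delta/4\le-h\Delta/2$.

Suppose instead that $|w+\chi|>m/4$. Since $|g|\le3m$, the increment is at most $8m\Delta+h\Delta/4\le9m\Delta-h\Delta/2$. One of $|w|,|\chi|$ exceeds $m/8$, and $m\le\bg$. Hence $m\le8\min\{|w|,\bg\}+8\min\{|\chi|,\bg\}$.

In both situations the pathwise claim holds with
\[
Y=|\Delta|\bigl(72\min\{|w|,\bg\}-h/2\bigr),\qquad|Y|\le72\alpha/\ell\le1/(20\ell).
\]
By \eqref{eq:s}, $72\E_t|w|\le72\sqrt\alpha\,h\le h/8$. So $\E_tY\le-3h|\Delta|/8$ and $\E_t|Y|\le h|\Delta|$. Using \eqref{eq:hD} and $\gamma\le\kappa/K$, we conclude that
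\[
\E_t[Y+20\ell Y^2]\le\bigl(1440\alpha-\tfrac38\bigr)h|\Delta|\le-\frac{\alpha}{2K}\le-\frac{\alpha\gamma}{4\kappa}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:conf}}
\begin{proof}
If $\Phi_{t-1}\le1/4$, take $Y_t$ from Lemma~\ref{lem:drift} and put $k_t=-\alpha\gamma_t/(4\kappa)$. Otherwise put $Y_t=k_t=0$. By Lemma~\ref{lem:ville}, with probability at least $1-\delta$ we have $\sum_{j\le t}(Y_j-k_j)\le1/20$ for all $t$.

Work on this event, and suppose $\Phi_j\le1/4$ for all $j<t$. Sum the pathwise bound of Lemma~\ref{lem:drift} and apply \eqref{eq:chi} and Lemma~\ref{lem:barrier}(c). This gives
\[
\Phi_t+\frac\alpha{4\kappa}\sum_{j\le t}\gamma_j\le\frac1{16}+\frac1{20}+144\alpha+\alpha\le\frac18 .
\]
By induction this holds for every $t\le T$. It gives the bound on $\sum_t\gamma_t$, and Lemma~\ref{lem:barrier}(d) gives the confidence bound.
\end{proof}

\section{Regret Analysis}
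\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
\begin{proof}
On the event of Lemma~\ref{lem:conf}, every $x\in\mathcal X_t$ satisfies
\[
\langle x,\theta^*\rangle\le\langle x,\hat\theta_t\rangle+\|x\|_{V_{t-1}^{-1}}\le\langle X_t,\hat\theta_t\rangle+u_t\le\langle X_t,\theta^*\rangle+2u_t .
\]
Hence $\Reg(T)\le2B|\mathcal A|+2\sum_{t\notin\mathcal A}u_t$. Whichever entry attains the minimum in \eqref{eq:gamma},
\[
u_t\le\gamma_t/\bar a+\alpha^{-1}\sqrt\kappa\,\nu_t(M\gamma_t)^{1/q}.
\]
H\"older's inequality and $\sum_t\gamma_t\le\kappa/(2\alpha)$ now give
\[
2\sum_{t\notin\mathcal A}u_t\le\frac{\kappa}{\alpha\bar a}+\frac{2\sqrt\kappa}\alpha\Bigl(\frac K{2\alpha}\Bigr)^{1/q}\Bigl(\sum_{t\notin\mathcal A}\nu_t^p\Bigr)^{1/p}.
\]
Since $q\ge2$, we have $2(2\alpha)^{-1/q}\le1/\alpha$, and the theorem follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
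If $J$ is Bernoulli with mean $\omega\in(0,1]$ and $\mu\in\mathbb R$, then $\eta=\mu(J/\omega-1)$ has mean zero and
\begin{equation}\label{eq:spike}
\E|\eta|^p=|\mu|^p\bigl(\omega^{1-p}(1-\omega)^p+1-\omega\bigr)\le2|\mu|^p\omega^{1-p}.
\end{equation}

\begin{lemma}\label{lem:hide}
Let $\mathcal X_t=\{\pm Le_1,\dots,\pm Le_d\}$ and $\theta^*=\pm Se_i$, with $i$ and the sign uniform. Suppose that coordinates other than $i$ always return zero. Suppose also that the first $m\ge0$ pulls of coordinate $i$ return zero on an event $F$ of probability at least $3/4$, independent of $\theta^*$ and of the learner's random seed. If the learner receives no other information about $\theta^*$, then $\E\Reg(T)\ge\frac3{16}B\min\{T,d(m+1)\}$.
\end{lemma}
\begin{proof}
Let $n=\min\{T,\lceil d(m+1)/2\rceil\}$. Consider a reference run with the same seed and all rewards zero. In its first $n-1$ rounds, fewer than $d/2$ coordinates are pulled more than $m$ times. With probability at least $3/8$, $F$ holds and $i$ is not among those coordinates. On this event, the first $n$ actions of the true run agree with the reference run. The event and the reference actions are independent of the sign of $\theta^*$, so each of these actions has conditional expected regret $B$. All other regret is nonnegative.
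\end{proof}

\begin{lemma}\label{lem:spikes}
Suppose that $n\ge d+N$ rounds have $\nu_t\ge\nu>0$. Then every learner has an instance with
\[
\E\Reg(T)\ge c\min\{Bn,\ \sqrt d\,(d+N)^{1/q}n^{1/p}\nu\}\big/\sqrt{1+\log n},
\]
where $c>0$ is an absolute constant.
\end{lemma}
\begin{proof}
Rescale so that $L=1$ and $S=B$. Offer the unit ball in the $n$ given rounds, which we number $1,\dots,n$. In the other rounds offer $\{0\}$ with no noise or corruption. Put
\[
\omega=\frac{d+N}{4n},\qquad\bar\mu=\frac{\nu\omega^{1/q}}2,\qquad\sigma=\min\Bigl\{\frac B{20\sqrt d},\ \frac{\bar\mu}{\sqrt{2\log(800n)}}\Bigr\}.
\]
Draw $\theta$ from the centered Gaussian law with covariance $\sigma^2I_d$. Independently draw i.i.d.\ Bernoulli variables $J_1,\dots,J_n$ with mean $\omega$.

\paragraph{Step 1: An ideal process.} We maintain a subspace $E_t$, starting from $E_1=\{0\}$, with orthogonal projection $\Pi_t$. Let $\mu_t=\langle X_t,(I_d-\Pi_t)\theta\rangle$. The reward before corruption is
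\[
\langle X_t,\Pi_t\theta\rangle+J_t\mu_t/\omega=\langle X_t,\theta\rangle+\mu_t(J_t/\omega-1).
\]
In the first $N$ rounds with $J_t=1$, the adversary subtracts $\mu_t/\omega$. Later rounds with $J_t=1$ are called \emph{revealing}. In a revealing round we set $E_{t+1}=\operatorname{span}(E_t,X_t)$, and otherwise $E_{t+1}=E_t$.

Condition on $J_{1:n}$ and the learner's seed. All feedback before round $t$ is a function of the measurements $\langle X_j,\theta\rangle$ from earlier revealing rounds. Each measured direction is determined by the preceding measurements. By successive Gaussian conditioning, given these measurements, $X_t$ and $\Pi_t$ are fixed and $(I_d-\Pi_t)\theta$ is centered Gaussian with covariance $\sigma^2(I_d-\Pi_t)$. Consequently
\[
\E\mu_t=0,\qquad\Prob(|\mu_t|>\bar\mu)\le\frac1{400n},\qquad\E\|\Pi_t\theta\|_2^2=\sigma^2\,\E\dim E_t .
\]

\paragraph{Step 2: Its regret.} With $\Sigma=\sum_jJ_j$ we have $\dim E_t\le\min\{d,(\Sigma-N)_+\}\le d\Sigma/(d+N)$. So $\E\dim E_t\le d/4$, and
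\[
\E\langle X_t,\theta\rangle\le\E\|\Pi_t\theta\|_2\le\sigma\sqrt d/2 .
\]
The best action earns $\E\|\theta\|_2\ge\E\|\theta\|_1/\sqrt d\ge0.79\,\sigma\sqrt d$. The ideal process therefore has expected regret at least $0.29\,n\sigma\sqrt d$.

Let $\mathcal B$ be the event that $\|\theta\|_2>B$ or that $|\mu_t|>\bar\mu$ for some $t$. Markov's inequality and Step 1 give $\Prob(\mathcal B)\le1/200$. The regret is at most $2n\|\theta\|_2$. By Cauchy--Schwarz, $\mathcal B$ contributes at most $0.15\,n\sigma\sqrt d$ to its expectation. So $\mathcal B^c$ contributes at least $0.14\,n\sigma\sqrt d$.

\paragraph{Step 3: A valid instance.} For fixed $\theta$ with $\|\theta\|_2\le B$, follow the ideal process until the first round with $|\mu_t|>\bar\mu$. From that round on, use no noise and no corruption. Assumption~\ref{ass:noise} holds by \eqref{eq:spike}, since $2\bar\mu^p\omega^{1-p}\le\nu^p$. At most $N$ rewards are changed, so Assumption~\ref{ass:corr} holds.

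This process agrees with the ideal one on $\mathcal B^c$, and regret is nonnegative. Hence some such $\theta$ has expected regret at least $0.14\,n\sigma\sqrt d$. The claim follows because $n\bar\mu\ge(d+N)^{1/q}n^{1/p}\nu/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In the setting of Lemma~\ref{lem:hide} with no noise, the adversary can cancel the first $m=N+\lfloor C/B\rfloor$ nonzero rewards. Since $m+1\ge(N+1+C/B)/2$, some instance has
\begin{equation}\label{eq:lbC}
\E\Reg(T)\ge\tfrac3{32}\min\{BT,\ dC+dB(N+1)\}.
\end{equation}

It remains to obtain the term $\mathcal G$. Sort the moments as $\nu_{(1)}\ge\dots\ge\nu_{(T)}$ and put
\[
\Gamma=\sqrt d\,(d+N)^{1/q},\qquad R=\max_{n\in[T]}\min\{Bn,\ \Gamma n^{1/p}\nu_{(n)}\}.
\]
For $n>R/B$ the definition forces $\nu_{(n)}^p\le(R/\Gamma)^p/n$. Taking for $\mathcal A$ the $\lfloor R/B\rfloor$ noisiest rounds gives $\mathcal G\le(2+\log T)R$.

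We may assume $R>0$. Let $n$ attain the maximum. If $n\ge d+N$, Lemma~\ref{lem:spikes} gives an instance with regret at least $cR/\sqrt{1+\log T}$. If $n<d+N$, then $R\le B\min\{T,d(N+1)\}$, and \eqref{eq:lbC} gives regret at least $3R/32$. Finally $\mathcal R\le\mathcal G+\min\{BT,dC+dB(N+1)\}$, so one of these instances proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hidden}}\label{app:hidden}
\begin{proof}
\emph{Upper bound.} Use the error decomposition with $o_t=0$ in every round. Then $z_t=\Delta_t$ and $\Phi_t=\|\hat\theta_{t+1}-\theta^*\|_{V_t}^2$. The bound $\gamma_t\le\bg$, equations \eqref{eq:chi} and \eqref{eq:D}, and the bound on $\det V_t$ in Lemma~\ref{lem:barrier}(c) keep their proofs.

Suppose $\Phi_{t-1}\le1/4$, drop the index $t$, and let $\tilde w=w\ind\{|w|\le\bg\}$. We always have $|\xi|\le4\bg$. If $|w|,|\chi|\le\bg$, nothing is clipped and $\xi=\tilde w+\chi$. Hence
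\[
|\xi-\tilde w|\le5\bg\ind\{|w|>\bg\}+5\min\{|\chi|,\bg\}.
\]
Since $|z|\le1/2$, the function $\varphi(x)=(x^2-2xz)/(1+\gamma)$ is $2$-Lipschitz on $[-4\bg,4\bg]$. By \eqref{eq:D},
\[
D\le\varphi(\xi)\le Y+10\min\{|\chi|,\bg\},\qquad Y:=\varphi(\tilde w)+10\bg\ind\{|w|>\bg\}.
\]
Moreover $|Y|\le10\min\{|w|,\bg\}\le1/(20\ell)$.

Put $\beta_t=s_t^p\bg^{1-p}$. Both $|\E_t\tilde w|$ and $\bg\,\Prob_t(|w|>\bg)$ are at most $\beta_t$, and $\E_t\min\{|w|,\bg\}^2\le\bg\beta_t$. Thus
\[
\E_t[Y+20\ell Y^2]\le(\bg+1+10+2000\ell\bg)\beta_t\le12\beta_t .
\]
By \eqref{eq:variant} and $p/q=p-1$, we have $\sum_t\beta_t\le(\bar a\Lambda)^p\bg^{1-p}\le\alpha$.

Set $Y_t=0$ when $\Phi_{t-1}>1/4$, and apply Lemma~\ref{lem:ville} with $k_t=12\beta_t$. By induction, with probability at least $1-\delta$, we have $\Phi_t\le1/16+1/20+32\alpha\le1/4$ for all $t$. Also
\[
\sum_t\gamma_t\le2\sum_t\log(1+\gamma_t)=2\log(\det V_T/\det V_0)\le2\kappa .
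\]
Optimism then gives $\Reg(T)\le2\sum_tu_t\le4\kappa/\bar a$, as claimed.

\emph{Lower bound.} The instance behind \eqref{eq:lbC} has no noise, so that bound still applies. Let $m=\lfloor\Lambda(N+1)^{1/q}/(8B)\rfloor$. If $m\le N$, then $\Lambda(N+1)^{1/q}\le8B(N+1)$ and \eqref{eq:lbC} suffices.

Otherwise put $\omega=(N+1)/(4m)$ and use the setting of Lemma~\ref{lem:hide}. For $j\le m$, the $j$th pull of coordinate $i$ has mean $\mu=\pm B$ and pays $J_j\mu/\omega$, where the $J_j$ are independent Bernoulli variables with mean $\omega$. Set $\nu_t^p=2B^p\omega^{1-p}$ on these pulls, which is valid by \eqref{eq:spike}. All other pulls are noiseless and have $\nu_t=0$. Then
\[
\sum_t\nu_t^p\le2mB^p\omega^{1-p}\le8(mB)^p(N+1)^{-p/q}\le\Lambda^p .
\]
The adversary cancels the first $N$ nonzero rewards. By Markov's inequality, $F=\{\sum_jJ_j\le N\}$ has probability at least $3/4$. Since the $\nu_t$ are unobserved, Lemma~\ref{lem:hide} applies. It gives regret at least $\frac3{128}\min\{BT,d(N+1)^{1/q}\Lambda\}$, which together with \eqref{eq:lbC} proves the claim.
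\end{proof}

\section{Auxiliary Lemma}
We use the following standard Freedman-type inequality.
\begin{lemma}\label{lem:ville}
Let $Y_t\le1/(20\ell)$ be bounded and $\mathcal F_{t+1}$-measurable. Let $k_t$ be $\mathcal F_t$-measurable with $\E_t[Y_t+20\ell Y_t^2]\le k_t$. Then, with probability at least $1-\delta$, $\sum_{j\le t}(Y_j-k_j)\le1/20$ for all $t\le T$.
\end{lemma}
\begin{proof}
For $x\le1$ we have $e^x\le1+x+x^2$, so $\E_te^{20\ell Y_t}\le e^{20\ell k_t}$. Hence $\exp(20\ell\sum_{j\le t}(Y_j-k_j))$ is a nonnegative supermartingale started at one. By Ville's maximal inequality, it ever exceeds $e^\ell$ with probability at most $e^{-\ell}\le\delta$.
\end{proof}

\end{document}
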